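\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=2cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\calA}{\mathcal A}
\newcommand{\bbH}{\mathbb H}

\title{An elementary solution of a stochastic advertising problem\\ with a continuous memory kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the advertising problem of Giordano and Yurchenko-Tytarenko, in which goodwill is a controlled Volterra Ornstein--Uhlenbeck process, the cost is quadratic and the terminal reward is linear. They solved it for liftable kernels by dynamic programming in a Hilbert space, and reached H\"older kernels through Bernstein approximation. We prove both results from scratch, using one classical convolution series and a completion of the square. For every continuous kernel, the optimal control is a multiple of the time-reversed sum of this series, so the controls for two kernels can be compared term by term. For an $h$-H\"older kernel and its Bernstein polynomial of order $n$, we recover the rate $n^{-h/2}$ for the optimal values. The same argument shows that the controls converge uniformly at this rate, and that the loss from using the approximate control is $O(n^{-h})$.
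\end{abstract}

\noindent\textbf{Keywords:} \textit{optimal advertising, Volterra Ornstein--Uhlenbeck process, resolvent, Bernstein polynomials}

\noindent\textbf{MSC 2020:} 60H20, 93E20, 45D05, 90B60

\section{Introduction}

Dynamic models of advertising commonly follow Nerlove and Arrow \cite{NA} in describing a product by its goodwill, a stock that grows with spending and decays as consumers forget. Since a campaign keeps acting after it ends, it is natural to give this stock a memory. In a stochastic setting, Gozzi, Marinelli and Savin \cite{GMS} did so with a delay equation. Giordano and Yurchenko-Tytarenko \cite{GY} used a Volterra kernel $K$ instead, and studied the problem
\begin{equation}\label{eq:problem}
\begin{cases}
X^u(t)=x+\int_0^tK(t-s)\big(\alpha u(s)-\beta X^u(s)\big)ds+\sigma\int_0^tK(t-s)dW(s),\quad t\in[0,T],\\[4pt]
J(u):=\E\left[-\int_0^Ta_1u^2(s)ds+a_2X^u(T)\right]\to\max.
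\end{cases}
\end{equation}
Here $W$ is a Brownian motion, $x\in\R$ and $\alpha,\beta,\sigma,a_1,a_2,T>0$. The spending rate $u$ ranges over the space $L^2_a$ of real processes in $L^2(\Omega\times[0,T])$ that are adapted to the filtration of $W$.

The main result of \cite{GY} has two parts. The first \cite[Theorem 2.6]{GY} is a formula for the optimal control when $K$ is \emph{liftable}, that is,
\begin{equation}\label{eq:liftable}
K(t)=\langle g,e^{t\calA}\nu\rangle
\end{equation}
for vectors $g,\nu$ in a Hilbert space $\bbH$ and a bounded operator $\calA$ on $\bbH$. The second \cite[Theorems 3.5 and 3.6]{GY} concerns an arbitrary $h$-H\"older kernel. Let $J_n$ and $\hat u_n$ be the functional and the optimal control obtained when $K$ is replaced by its $n$th Bernstein polynomial. Then \eqref{eq:problem} has a unique solution $\hat u$, and
\begin{equation}\label{eq:old}
|J_n(\hat u_n)-J(\hat u)|\le Cn^{-h/2},\qquad |J(\hat u_n)-J(\hat u)|\le Cn^{-h/2},\qquad \hat u_n\to\hat u\ \text{ weakly in }L^2.
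\end{equation}
The first part is proved there by lifting the state to $\bbH$ and invoking existence and verification theorems for infinite-dimensional Hamilton--Jacobi--Bellman (HJB) equations \cite{FGS}. The second uses a mean-square comparison of the states, a coercivity estimate obtained from moment bounds on the H\"older constants of the noise, and a theorem on weak convergence of minimizing sequences.

In this paper we prove both parts without these tools. For any continuous $K$, the series
\begin{equation}\label{eq:series}
r:=K-\beta\,K*K+\beta^2\,K*K*K-\cdots
\end{equation}
inverts the forward equation, and completing the square gives
\[
J(u)=J(\hat u)-a_1\,\E\int_0^T\big(u(s)-\hat u(s)\big)^2ds,\qquad \hat u(s)=\frac{\alpha a_2}{2a_1}\,r(T-s).
\]
From this point on, neither the noise nor the optimization plays a role. The formula for liftable kernels is Duhamel's formula, and \eqref{eq:old} follows by subtracting two copies of \eqref{eq:series}. The subtraction also improves \eqref{eq:old}: the second bound holds with $n^{-h}$, and the convergence is uniform with rate $n^{-h/2}$.

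The ingredients are classical. The function $\beta r$ is the resolvent of $\beta K$. Its construction and its continuous dependence on the kernel can be found in \cite[Chapter 2]{GLS}, and its use for Volterra Ornstein--Uhlenbeck processes in \cite[Section 5]{ALP}. Our bound for Bernstein polynomials is the probabilistic one of Kac \cite{Kac}; see also \cite{Mathe}. We prove everything that we use from these sources.

The idea of substituting the solution of the forward equation into $J$ is not ours either. It is mentioned in \cite{GY} and set aside as laborious, and a resolvent is used in the proof of \cite[Theorem 2.1]{GY} to show that $J$ is linear-quadratic. Abi Jaber, Neuman and Vo\ss\ \cite[Section 3.1]{ANV} eliminate the state by resolvents in much more general Volterra games, which they then solve through stochastic Fredholm equations. Our formula for $\hat u$ corresponds to the degenerate situation in which no Fredholm equation is left to solve. Related deterministic optimal controls appear in the agency model of \cite{AV} and in the infinite-horizon problem of \cite[Section 6.1]{YA}. Other Volterra advertising models have been treated by a Sobolev space lift \cite{PT} and by backward stochastic differential equations \cite{Fontana}. Stability under kernel approximation is proved in \cite{AMP} for linear-quadratic problems whose kernels are Laplace transforms. Our contribution is the observation that the series \eqref{eq:series} is enough for both the solution and the approximation of \eqref{eq:problem}, and that it never has to be summed in closed form.

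Section \ref{sec:solution} solves the problem for continuous kernels and derives the formula for liftable ones. Section \ref{sec:approx} proves the approximation theorem. Section \ref{sec:examples} contains two examples. The proofs of the theorems do not depend on the remarks or the examples.

\section{Solution via the resolvent series}\label{sec:solution}

\subsection{Preliminaries}

Throughout, $K\in C([0,T])$, which covers both liftable and H\"older kernels. We write $\|\cdot\|_\infty$ for the supremum norm on $[0,T]$ and $\|\cdot\|_2$ for the norm of $L^2(\Omega\times[0,T])$, and we put
\[
M:=\|K\|_\infty,\qquad c:=\frac{\alpha a_2}{2a_1}.
\]
The convolution $(f_1*f_2)(t):=\int_0^tf_1(t-s)f_2(s)ds$ is commutative and associative, and $K^{*j}$ denotes the convolution of $j$ copies of $K$. By induction on $j$, continuous functions $f_1,\dots,f_j$ satisfy
\begin{equation}\label{eq:basic}
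|(f_1*\dots*f_j)(t)|\le\frac{t^{j-1}}{(j-1)!}\,\|f_1\|_\infty\cdots\|f_j\|_\infty,\qquad t\in[0,T].
\end{equation}

\begin{proposition}\label{prop:resolvent}
Let $K\in C([0,T])$. The series $r:=\sum_{j\ge1}(-\beta)^{j-1}K^{*j}$ converges uniformly, and
\begin{equation}\label{eq:r}
\|r\|_\infty\le Me^{\beta MT},\qquad r=K-\beta\,r*K.
\end{equation}
Moreover, for integrable functions $y,f\colon[0,T]\to\R$,
\begin{equation}\label{eq:inversion}
y+\beta K*y=f\quad\Longleftrightarrow\quad y=f-\beta\,r*f.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:basic}, the $j$th term is bounded by $M(\beta MT)^{j-1}/(j-1)!$. This gives the convergence and the bound, and convolving the series with $K$ term by term gives the identity in \eqref{eq:r}. The maps $y\mapsto y+\beta K*y$ and $y\mapsto y-\beta r*y$ are mutually inverse, because their composition in either order sends $y$ to $y+\beta(K-r-\beta r*K)*y=y$.
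\end{proof}

\subsection{Solution for continuous kernels}

Fix a progressively measurable version of $G(t):=\int_0^tK(t-s)dW(s)$. We have $\E G(t)=0$ and $\E G^2(t)\le M^2T$, so in particular the paths of $G$ are almost surely integrable. As in \cite{GY}, the forward equation is understood pathwise, and we solve it among integrable paths.

\begin{theorem}\label{th:solution}
Let $K\in C([0,T])$, and put
\begin{equation}\label{eq:uV}
\hat u(t):=c\,r(T-t),\qquad V:=a_2x+\int_0^T\big(a_1c^2r^2(s)-a_2\beta x\,r(s)\big)ds.
\end{equation}
For every $u\in L^2_a$, the forward equation in \eqref{eq:problem} has a unique solution, and
\begin{equation}\label{eq:square}
J(u)=V-a_1\|u-\hat u\|_2^2.
\end{equation}
Hence $\hat u$ is the unique maximizer of $J$ in $L^2_a$, and $J(\hat u)=V$.
\end{theorem}

\begin{proof}
For $y=X^u-x$, the forward equation reads $y+\beta K*y=K*(\alpha u-\beta x)+\sigma G$. By \eqref{eq:inversion} and \eqref{eq:r}, it is equivalent to
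\begin{equation}\label{eq:state}
X^u=x+r*(\alpha u-\beta x)+\sigma(G-\beta\,r*G).
\end{equation}
Since $r$ is bounded, each term is an integrable random variable at time $T$, and the last one has mean zero by Fubini's theorem. As $\alpha a_2\,r(T-s)=2a_1\hat u(s)$, we obtain
\[
J(u)=a_2x-a_2\beta x\int_0^Tr(s)ds+a_1\E\int_0^T\big(2\hat u(s)u(s)-u^2(s)\big)ds.
\]
Writing $2\hat uu-u^2=\hat u^2-(u-\hat u)^2$ gives \eqref{eq:square}. Finally, $\hat u$ is deterministic and continuous, so it belongs to $L^2_a$.
\end{proof}

\subsection{Solution for liftable kernels}

For a liftable kernel, the sum of the series can be recognized, and we recover the control of \cite[Theorem 2.6]{GY}.

\begin{theorem}\label{th:lift}
Let $K$ have the form \eqref{eq:liftable} with $\calA$ bounded, and put $\bar\calA:=\calA-\beta\langle g,\cdot\rangle\nu$. Then $r(t)=\langle g,e^{t\bar\calA}\nu\rangle$, so the optimal control for \eqref{eq:problem} is
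\[
\hat u(t)=\frac{\alpha a_2}{2a_1}\big\langle g,e^{(T-t)\bar\calA}\nu\big\rangle,\qquad t\in[0,T].
\]
\end{theorem}

\begin{proof}
Let $z(t):=e^{t\bar\calA}\nu$ and $y(t):=\langle g,z(t)\rangle$. Then $z'=\calA z-\beta y\,\nu$ and $z(0)=\nu$, so
\[
z(t)=e^{t\calA}\nu-\beta\int_0^te^{(t-s)\calA}\nu\,y(s)ds.
\]
Taking the scalar product with $g$ gives $y+\beta K*y=K$. By \eqref{eq:inversion} and \eqref{eq:r}, $y=K-\beta r*K=r$.
\end{proof}

\begin{remark}
The solution of the HJB equation given in \cite[Theorem 2.6]{GY} comes out of the same computation. Let the lifted state solve $dZ=\big(\bar\calA Z+(\alpha u-\beta x)\nu\big)ds+\sigma\nu\,dW$ with $Z(t)=z\in\bbH$. By variation of constants and Theorem \ref{th:lift},
\[
\E\langle g,Z(T)\rangle=\langle g,e^{(T-t)\bar\calA}z\rangle+\E\int_t^Tr(T-s)\big(\alpha u(s)-\beta x\big)ds.
\]
The lifted cost $\E\big[\int_t^Ta_1u^2ds-a_2\langle g,Z(T)\rangle\big]$ therefore equals $v(t,z)+a_1\E\int_t^T(u-\hat u)^2ds$, where
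\[
v(t,z):=-a_2\langle g,e^{(T-t)\bar\calA}z\rangle+\int_t^T\big(a_2\beta x\,r(T-s)-a_1\hat u^2(s)\big)ds.
\]
Thus $\hat u$ also solves the lifted problem, and its value function is $v$, which is the affine function found in \cite{GY}. Since $\langle\nu,\nabla v\rangle=-a_2r(T-t)$, differentiation gives
\[
\partial_tv+\langle\bar\calA z-\beta x\nu,\nabla v\rangle-\frac{\alpha^2}{4a_1}\langle\nu,\nabla v\rangle^2=0,\qquad v(T,z)=-a_2\langle g,z\rangle.
\]
This is the HJB equation, whose second-order term vanishes because $\nabla^2v=0$. Uniqueness of mild solutions of that equation, which \cite{GY} quotes from \cite{FGS}, is neither used nor reproved here.
\end{remark}

\section{Approximation for H\"older kernels}\label{sec:approx}

By \eqref{eq:uV}, the optimal control and the optimal value depend on the kernel only through $r$. It is therefore enough to estimate how much $r$ changes when $K$ is replaced by a Bernstein polynomial. In this section we assume that, for some $h\in(0,1]$ and $H>0$,
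\begin{equation}\label{eq:holder}
|K(t)-K(s)|\le H|t-s|^h,\qquad s,t\in[0,T].
\end{equation}

\subsection{Approximation of the resolvent}

For $n\ge1$, let
\[
K_n(t):=\sum_{k=0}^nK\Big(\frac{Tk}{n}\Big)\binom nk\Big(\frac tT\Big)^k\Big(1-\frac tT\Big)^{n-k},
\]
and let $r_n$, $G_n$, $X^u_n$, $J_n$, $\hat u_n$ and $V_n$ be defined as above with $K_n$ in place of $K$.

\begin{proposition}\label{prop:stability}
If $K$ satisfies \eqref{eq:holder}, then for all $n\ge1$ we have $\|r_n\|_\infty\le Me^{\beta MT}$ and
\[
\|r_n-r\|_\infty\le C_0\,n^{-h/2},\qquad C_0:=(1+\beta MT)e^{\beta MT}H(T/2)^h.
\]
\end{proposition}

\begin{proof}
We have $K_n(t)=\E K(\xi)$, where $n\xi/T$ is binomial with parameters $n$ and $t/T$. Hence $\|K_n\|_\infty\le M$, and the first claim follows from \eqref{eq:r}. The variable $\xi$ has mean $t$ and variance $t(T-t)/n\le T^2/(4n)$, so Jensen's inequality gives
\begin{equation}\label{eq:kac}
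|K_n(t)-K(t)|\le H\,\E|\xi-t|^h\le H(T/2)^hn^{-h/2}.
\end{equation}
Changing one factor at a time, we write $K_n^{*j}-K^{*j}$ as a sum of $j$ convolutions. Each has one factor $K_n-K$ and $j-1$ factors equal to $K$ or $K_n$. By \eqref{eq:basic},
\begin{equation}\label{eq:lipschitz}
\|r_n-r\|_\infty\le\sum_{j\ge1}j\,\frac{(\beta MT)^{j-1}}{(j-1)!}\,\|K_n-K\|_\infty=(1+\beta MT)e^{\beta MT}\|K_n-K\|_\infty.
\end{equation}
Together with \eqref{eq:kac}, this proves the second claim.
\end{proof}

\subsection{Approximation of the optimal control and the optimal value}

\begin{theorem}\label{th:approx}
Let $K$ satisfy \eqref{eq:holder}. Then $\hat u$ and $\hat u_n$ are the unique maximizers of $J$ and $J_n$ in $L^2_a$, and for all $n\ge1$,
\begin{align}
\|\hat u_n-\hat u\|_\infty&\le c\,C_0\,n^{-h/2},\label{eq:controls}\\
0\le\sup_{u\in L^2_a}J(u)-J(\hat u_n)&\le a_1Tc^2C_0^2\,n^{-h},\label{eq:loss}\\
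\Big|J_n(\hat u_n)-\sup_{u\in L^2_a}J(u)\Big|&\le T\big(2a_1c^2Me^{\beta MT}+a_2\beta|x|\big)C_0\,n^{-h/2}.\label{eq:values}
\end{align}
In particular, all three assertions of \eqref{eq:old} hold.
\end{theorem}

\begin{proof}
The first statement is Theorem \ref{th:solution} for $K$ and for $K_n$. By \eqref{eq:uV} and \eqref{eq:square},
\begin{align*}
\hat u_n(t)-\hat u(t)&=c\,(r_n-r)(T-t),\\
V-J(\hat u_n)&=a_1c^2\int_0^T(r_n-r)^2ds,\\
V_n-V&=\int_0^T(r_n-r)\big(a_1c^2(r_n+r)-a_2\beta x\big)ds.
\end{align*}
Since $V=\sup J$ and $V_n=J_n(\hat u_n)$, Proposition \ref{prop:stability} gives the three estimates.
\end{proof}

The controls $\hat u_n$ are exactly those of \cite{GY}, where they are defined through a lift. Indeed, write $K_n(t)=\sum_{k=0}^n\kappa_{n,k}t^k$. In $\bbH=L^2(\R)$, the functions $e_k:=\mathbf 1_{[-k,-k+1]}$ are orthonormal, and the shift $\calA f=f(\cdot+1)$ sends $e_k$ to $e_{k+1}$. So $K_n(t)=\langle g_n,e^{t\calA}e_0\rangle$ with $g_n:=\sum_{k=0}^nk!\,\kappa_{n,k}e_k$, and Theorem \ref{th:lift} gives formula (3.8) of \cite{GY}.

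\begin{remark}
We did not need to compare the states, but the estimate of \cite[Theorem 3.3]{GY} also follows. By \eqref{eq:state},
\[
X_n^u-X^u=(r_n-r)*(\alpha u-\beta x-\beta\sigma G)+\sigma(G_n-G)-\beta\sigma\,r_n*(G_n-G),
\]
and $\E|G_n(t)-G(t)|^2\le T\|K_n-K\|_\infty^2$ by the It\^o isometry. Proposition \ref{prop:stability}, \eqref{eq:kac} and the Cauchy--Schwarz inequality now give
\[
\sup_{t\in[0,T]}\E|X^u_n(t)-X^u(t)|^2\le C(1+\|u\|_2^2)\,n^{-h},
\]
with $C$ independent of $n$ and $u$.
\end{remark}

\begin{remark}
The series can be used to compute the controls. Keeping its first $m$ terms changes $\hat u$ or $\hat u_n$ by at most
\[
cM\sum_{j\ge m}\frac{(\beta MT)^j}{j!}\le cMe^{\beta MT}\frac{(\beta MT)^m}{m!}
\]
in the supremum norm. This bound does not depend on $n$.
\end{remark}

\section{Examples}\label{sec:examples}

\begin{example}[\emph{monomial, fractional and gamma kernels}]
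Every kernel treated in \cite[Section 4]{GY} has the form $K(t)=e^{-\lambda t}t^{p-1}$ with $\lambda\ge0$ and $p\ge1$. Euler's beta integral gives
\[
K^{*j}(t)=e^{-\lambda t}\,\frac{\Gamma(p)^j\,t^{jp-1}}{\Gamma(jp)}.
\]
Summing over $j$ yields the familiar expression of the resolvent (see \cite{ALP}) through the Mittag-Leffler function $E_{p,p}(z):=\sum_{k\ge0}z^k/\Gamma(pk+p)$. By Theorem \ref{th:solution},
\[
\hat u(t)=\frac{\alpha a_2}{2a_1}\,\Gamma(p)\,e^{-\lambda(T-t)}(T-t)^{p-1}E_{p,p}\big(-\beta\,\Gamma(p)(T-t)^p\big).
\]
For $\lambda=0$, integer $p$ and $\alpha=\beta=a_1=a_2=1$, this is the formula obtained in \cite{GY} for monomials. For the fractional and gamma kernels, it gives in closed form the controls that are approximated numerically there.
\end{example}

\begin{example}[\emph{sharpness of the rate for the controls}]
Let $K(t)=|t-T/2|^h$, which satisfies \eqref{eq:holder} with $H=1$. If $S_n$ is binomial with parameters $n$ and $1/2$, then
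\[
\|K_n-K\|_\infty\ge K_n(T/2)=T^h\,\E\Big|\frac{S_n}n-\frac12\Big|^h\ge(T/2)^hn^{-h/2}\,\mathbb P\Big(\Big|S_n-\frac n2\Big|\ge\frac{\sqrt n}2\Big).
\]
The last probability has a positive limit by the central limit theorem. On the other hand, iterating $K=r+\beta r*K$ and using \eqref{eq:basic} gives $K=\sum_{j\ge1}\beta^{j-1}r^{*j}$, and likewise for $K_n$. Since $r$ and $r_n$ are bounded by $Me^{\beta MT}$, the argument for \eqref{eq:lipschitz} shows that $\|K_n-K\|_\infty\le C\|r_n-r\|_\infty$ with $C$ independent of $n$. Hence
\[
\liminf_{n\to\infty}n^{h/2}\|\hat u_n-\hat u\|_\infty>0,
\]
and the exponent in \eqref{eq:controls} cannot be improved in general. We make no such claim for \eqref{eq:loss} or \eqref{eq:values}.
\end{example}

\end{document}
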